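\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,enumitem,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\E}{\mathbf E}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}

\title{A Sharp Smoothing Threshold for High-Resolution Inertial Dynamics in Nonsmooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\sc Abstract.} A high-resolution ODE is meant to follow Nesterov's method with step size $h^2$ up to an error $o(h)$. We determine exactly when the model built on the Moreau envelope $f_\gamma$ has this property. Let $f$ be any real-valued convex function on $\R^d$ that is bounded below. On a fixed time interval, and in measure with respect to the initial position and velocity, the error is $o(h)$ if and only if $\gamma/h\to\infty$ or the set where $f$ is not differentiable has zero $(d-1)$-dimensional measure. Thus the model resolves FISTA for the group Lasso with groups of size at least two, but not for the Lasso. We also repair the model. With a sawtooth Hessian-damping coefficient, its error is $O(h^2)$ for every such $f$, however small $\gamma$ is. Both results also hold for maximally monotone operators of linear growth. The main tool is an averaging lemma along the nonsmooth flow.

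\section{Introduction}

\subsection{Problem and motivation}

Let $f:\R^d\to\R$ be convex and possibly nonsmooth, and let $f_\gamma(x)=\min_y\{f(y)+|x-y|^2/(2\gamma)\}$ be its Moreau envelope. To minimize $f$, Le and Simonetto \cite{LS} proposed the dynamic
\begin{equation}\label{nshr}\tag{NS-HR}
\ddot x+\frac{\alpha}{t}\dot x+\beta\frac{d}{dt}\big[\delta(t)\nabla f_\gamma(x)\big]+\Big(1+\frac\beta t\Big)\delta(t)\nabla f_\gamma(x)=0,
\end{equation}
and its analogue for the Yosida approximation $A_\gamma$ of a maximally monotone operator. They proved decay rates and weak convergence as $t\to\infty$ for growing $\gamma(t)$. They interpret the system as a nonsmooth high-resolution model of Nesterov's method \cite{Nes}.

This interpretation rests on an analogy with the smooth case. The terms that make the model high-resolution have size $h$, where $h^2$ is the step size. They describe the iterates only if the trajectory stays within $o(h)$ of them. We ask for which $f$ and $\gamma$ this happens.

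\subsection{High-resolution ODE models}

For smooth $f$, Su, Boyd and Cand\`es \cite{SBC} identified $\ddot x+\frac\alpha t\dot x+\nabla f(x)=0$ as the limit of Nesterov's method. Its error has order $h$, already for quadratics. Shi, Du, Jordan and Su \cite{SDJS} and Attouch and Fadili \cite{AF} kept the next terms and obtained
\begin{equation}\label{smoothhr}
\ddot x+\frac\alpha t\dot x+h\nabla^2f(x)\dot x+\Big(1+\frac{\alpha h}{2t}\Big)\nabla f(x)=0 .
\end{equation}
Systematic derivations appear in \cite{Lu,WL}. They rely on Taylor expansions of $\nabla f$. For $f_\gamma$ these expansions are unavailable, since $\nabla^2f_\gamma$ is only bounded and measurable. Moreover, Gronwall's lemma loses a factor $\exp(C/\sqrt\gamma)$.

\subsection{Nonsmooth dynamics and rough flows}

The works \cite{AC,AP,AL,BK,LS} on regularized inertial dynamics, and \cite{AAD} on the underlying differential inclusion, concern existence and long-time behavior. We know of no estimate beyond order $h$ for the distance between such a model and the iterates when $f$ is a general convex function. It is classical that fixed-step integrators can lose accuracy at a switching surface \cite{DL}.

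Flows with forces of bounded variation were constructed by Bouchut \cite{Bou} and Ambrosio \cite{Amb}. We follow Crippa and De Lellis \cite{CDL} and Champagnat and Jabin \cite{CJ} in estimating errors on average over the initial data. We also use the square-root gain in Gronwall's lemma for second-order equations, as in \cite{LP}. These ideas give stability. They do not show that the consistency error is $o(h)$, which is the main difficulty here. For that we prove a cancellation lemma in the spirit of velocity averaging \cite{GLPS}.

\subsection{Our results: a threshold and a corrected dynamic}

Say that $f$ has a \emph{crease} if the set where it is not differentiable has positive Hausdorff measure $\mathcal H^{d-1}$. Choose $\beta$ and $\delta$ so that \eqref{nshr} matches \eqref{smoothhr}. In the sense made precise in Section~\ref{sec:setting}, we prove
\[
\boxed{\ \text{(NS-HR) has error }o(h)\quad\Longleftrightarrow\quad \gamma/h\to\infty\ \text{ or }\ f\text{ has no crease.}\ }
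\]
The example $f(x)=|x|$, $\gamma=h^2$, illustrates the obstruction. Suppose that the origin is crossed at a fraction $s\in(0,1)$ of a time step. Compared with the low-resolution motion, the algorithm loses a speed of about $(1+2s)h$, while the Hessian term removes $2h$. These agree only on average over $s$.

\medskip\noindent\textbf{Contribution of the paper}
\begin{enumerate}
\item \textbf{Validity of the model.} We prove the error bound $o(h)$ with no structural assumption on $f$. Its Hessian may have a Cantor part. For semialgebraic $f$ we obtain the rate $h^2/\gamma$.
\item \textbf{Sharpness for each function.} If $f$ has a crease and $\gamma=O(h)$, then no choice of $\beta=O(h)$ and $\delta=1+O(h)$ gives error $o(h)$. The threshold $h$ is far above the value $\gamma=h^2$ that the usual step-size rule requires.
\item \textbf{A model of second order for all convex functions.} We replace the Hessian-damping coefficient $h$ by a sawtooth ranging over $[h/2,3h/2]$. The error becomes $O(h^2)$, as in the smooth case, for every $\gamma$.
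\item \textbf{Maximally monotone operators.} All proofs are written for operators, so they also cover the second dynamic of \cite{LS}.
\end{enumerate}

\subsection{Paper outline}

Section~\ref{sec:setting} states the theorems and gives basic estimates on the flow. Section~\ref{sec:error} reduces the error to a sum of quadrature errors, and Section~\ref{sec:avg} shows that these cancel. Section~\ref{sec:sharp} proves sharpness. Section~\ref{sec:saw} treats the corrected dynamic. Section~\ref{sec:disc} discusses examples and the scope of the results.

\section{Setting and first-order reformulation}\label{sec:setting}

\subsection{The algorithm and the main theorems}

Fix $\alpha>0$ and $0<t_0<T$, and put $I=[t_0,T+1]$. We let $h\to0$. The parameter $\gamma=\gamma(h)\in(0,1]$ is constant in time. Set $t_k=t_0+kh$, also for half-integers $k$, and $N=\lfloor(T-t_0)/h\rfloor$. We study \eqref{nshr} with $A_\gamma=\gamma^{-1}(\mathrm{Id}-(\mathrm{Id}+\gamma A)^{-1})$ in place of $\nabla f_\gamma$. The algorithm is
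\begin{equation}\label{nag}
y_k=x_k+\alpha_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-h^2G_h(y_k),\qquad \alpha_k=\frac{2t_k-\alpha h}{2t_k+\alpha h}.
\end{equation}
This is the usual momentum $1-\alpha/n$, with $n=t_k/h+\alpha/2$.

\begin{Assumption}\label{ass}
The following conditions hold throughout.
\begin{enumerate}[label=(\roman*)]
\item Either (a) $A=\partial f$, where $f:\R^d\to\R$ is convex and bounded below, or (b) $A$ is maximally monotone and $\dist(0,Ax)\le C(1+|x|)$ for all $x\in\R^d$.
\item $G_h$ is a Borel map, and $G_h(y)=A_\gamma(y+O(h^2))+O(h^2)$ uniformly on bounded sets.
\item $0\le\beta=O(h)$ and $\|\delta-1\|_{C^1(I)}=O(h)$.
\end{enumerate}
\end{Assumption}

\begin{remark}\label{rem:schemes}
Condition (ii) covers Nesterov's method applied to $f_\gamma$, where $G_h=\nabla f_\gamma$. It covers the implicit scheme of \cite{AP}, where $G_h(y)=A_{\gamma+h^2}(y)=A_\gamma(y-h^2G_h(y))$. With $\gamma=h^2$ it also covers FISTA \cite{BT,CD} for a sum $f=f_1+f_2$ of convex functions with $\nabla f_1$ locally Lipschitz. Indeed, let $x^+=\prox_{h^2f_2}(y-h^2\nabla f_1(y))$. Then $G_h(y)=(y-x^+)/h^2$ is locally bounded, uniformly in $h$. The vector $\zeta=G_h(y)+\nabla f_1(x^+)-\nabla f_1(y)$ lies in $\partial f(x^+)$, so $\zeta=\nabla f_{h^2}(x^++h^2\zeta)$.
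\end{remark}

We call the parameters \emph{calibrated} if
\[
\beta=h,\qquad \delta(t)=1+\frac{(\alpha-2)h}{2t}.
\]
The coefficients of \eqref{nshr} and \eqref{smoothhr} then agree up to $O(h^2)$.

Put $v=\dot x+\beta\delta A_\gamma(x)$, and label trajectories by $z=(x(t_0),v(t_0))$. Start \eqref{nag} from $x_0=x(t_0)$ and $x_1=x(t_1)$, and define
\[
e_h(z)=\max_{0\le k\le N}|x_k-x(t_k)|.
\]
Let $\BB_R$ be the centered closed ball of radius $R$ in $\R^{2d}$. For numbers $r_h>0$, consider the Lebesgue measures
\[
\limsup_{h\to0}\ \big|\{z\in\BB_R:\ e_h(z)>\lambda r_h\}\big| .
\]
We write $e_h=o_m(r_h)$ if this vanishes for all $R,\lambda>0$. We write $e_h=O_m(r_h)$ if, for every $R$, it tends to $0$ as $\lambda\to\infty$. These are the usual orders in probability for initial data with a density. Using $(x(t_0),\dot x(t_0))$ as the label gives the same notions, since the two labels differ by a volume-preserving shear of size $O(h)$.

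Let $\Sigma$ be the set where $A$ is not single-valued. We say that $A$ has a \emph{crease} if $\mathcal H^{d-1}(\Sigma)>0$.

\begin{theorem}\label{thm:main}
For calibrated parameters the following hold.
\begin{enumerate}[label=(\roman*)]
\item $e_h=O_m(h)$ for every choice of $\gamma(h)$.
\item $e_h=o_m(h)$ if and only if $\gamma/h\to\infty$ or $A$ has no crease.
\item If the graph of $A$ is semialgebraic, then $e_h=O_m(h^2/\gamma)$.
\end{enumerate}
The ``only if'' part of (ii) holds for all parameters allowed by Assumption~\ref{ass}.
\end{theorem}

Let $\{\cdot\}$ denote the fractional part, and set $\psi(t)=\frac12-\{(t-t_0)/h\}$. The corrected dynamic is
\begin{equation}\label{saw}
\boxed{\ \ddot x+\frac\alpha t\dot x+h\big(1-\psi(t)\big)\frac d{dt}A_\gamma(x)+\Big(1+\frac{\alpha h}{2t}\Big)A_\gamma(x)=0 .\ }
\end{equation}

\begin{theorem}\label{thm:saw}
For all initial data, \eqref{saw} has a unique solution in $W^{2,\infty}(I;\R^d)$. Define $e_h$ from this solution, with $v=\dot x+hA_\gamma(x)$. Then $e_h=O_m(h^2)$ for every choice of $\gamma(h)$.
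\end{theorem}

\subsection{First-order reformulation and truncation}

Write $\xi(t)=A_\gamma(x(t))$. Then \eqref{nshr} is equivalent to
\begin{equation}\label{sys}
\dot x=v-h\,b(t)\,\xi,\qquad \dot v=-\frac\alpha t v-\big(1+h\,c(t)\big)\xi,
\end{equation}
where $hb=\beta\delta$ and $1+hc=(1-(\alpha-1)\beta/t)\delta$. The functions $b\ge0$ and $c$ are bounded in $C^1(I)$. In the calibrated case,
\begin{equation}\label{calib}
b=1+O(h),\qquad c^*:=c+\frac{\alpha}{2t}=O(h).
\end{equation}

We first reduce to a bounded field. Denote closed balls of $\R^d$ by $U(x,r)$, and put $U_r=U(0,r)$. For large $L$, let $B$ be the Yosida approximation of index $\gamma$ of the maximally monotone operator $(A^{-1}+N_{U_L})^{-1}$, where $N_{U_L}$ is the normal cone. Then $B$ is monotone and $1/\gamma$-Lipschitz, $|B|\le L$, and $B(x)=A_\gamma(x)$ whenever $|A_\gamma(x)|\le L$. Recall that $|A_\gamma(x)|\le\dist(0,Ax)$. Hence $|B(x)|\le\dist(0,Ax)$ everywhere. On any given ball, $B=A_\gamma$ for all $\gamma$ once $L$ is large.

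Consider \eqref{sys} with $\xi=B(x)$. For each $R$ there is $R'$, independent of $L$, such that for $h\le h_0(L)$,
\begin{equation}\label{confine}
\text{a trajectory that meets $\BB_R$ at some time of $I$ stays in $\BB_{R'}$ on all of $I$.}
\end{equation}
In case (b) this is Gronwall's lemma. In case (a), $B=\nabla g$, where $g$ is the Moreau envelope of the infimal convolution of $f$ and $L|\cdot|$. Thus $\inf f\le g\le f$. The energy $\mathcal E=\frac12|v|^2+g(x)-\inf f$ satisfies
\[
|\dot{\mathcal E}|=\Big|\frac\alpha t|v|^2+hc\langle\xi,v\rangle+hb|\xi|^2\Big|\le\Big(\frac{2\alpha}{t_0}+1\Big)\mathcal E+1
\]
for small $h$, and $|\dot x|\le|v|+1$. This proves \eqref{confine}.

Given $R$, choose $L$ so that $B=A_\gamma$ on $U_{3R'+4}$, and redefine $G_h$ as $B$ outside $U_{3R'+3}$. Trajectories from $\BB_R$ do not change. Neither do the iterates, up to and including the first one whose error exceeds $1$. So $\min(e_h,1)$ is unchanged on $\BB_R$.

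From now on $\xi=B(x)$, and Assumption~\ref{ass}(ii) holds globally with $B$. Constants may depend on $L$, on the radii and on the fixed data, but never on $h$, $\gamma$ or $z$. We always take $h$ small.

\subsection{Estimates on the field and the flow}

Let $\sym$ and $\skw$ denote the symmetric and skew parts of a matrix, and put
\[
\omega(x,r)=\max_{|y-x|\le r}|B(y)-B(x)|.
\]
The next bounds belong to the standard theory of monotone maps \cite{AA}. We include the proof.

\begin{lemma}\label{lem:field}
For every ball $U$ and every $r>0$,
\[
\int_U\big(|\nabla B|+|\skw\nabla B|^2\big)\,dx\le C,\qquad \int_U\omega(x,r)\,dx\le Cr,
\]
where $C$ depends only on $d$, $L$ and the radius of $U$.
\end{lemma}

\begin{proof}
The map $\mathrm{Id}+B$ is injective and moves points by at most $L$. The area formula gives $\int_U\det(\mathrm{Id}+\nabla B)\le C$. All singular values of $\mathrm{Id}+\nabla B$ are at least $1$, so the determinant bounds the largest one. Write $\nabla B=S+K$ with $S\succeq0$ symmetric and $K$ skew. For $s\ge0$, the derivative of $\log\det(\mathrm{Id}+K+sS)$ is $\mathrm{tr}((\mathrm{Id}+K+sS)^{-1}S)\ge0$. Hence $\det(\mathrm{Id}+\nabla B)\ge\det(\mathrm{Id}+K)\ge\|K\|_{\rm op}^2$. This proves the first bound.

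Let $|y-x|\le r$ and $\eta=B(y)-B(x)\neq0$. Suppose that $y'-y$ makes an angle at most $\pi/3$ with $\eta$. Monotonicity gives $|B(y')-B(x)|\ge|\eta|/2$. Averaging over such $y'\in U(y,r)$ yields
\[
\omega(x,r)\le Cr^{-d}\int_{|u|\le2r}|B(x+u)-B(x)|\,du .
\]
For $r\le1$, integrate in $x$ and use the first bound. For $r>1$, use $\omega\le2L$.
\end{proof}

Let $\Phi_{t,s}$ be the flow of \eqref{sys} from time $s$ to time $t$, and let $Z_t=\Phi_{t,t_0}$. It is bi-Lipschitz. Liouville's formula for Lipschitz fields \cite{ACr} gives, almost everywhere,
\begin{equation}\label{jac}
\det\nabla Z_t=(t_0/t)^{\alpha d}D_t,\qquad D_t=\exp\Big(-h\int_{t_0}^tb(s)\dv B(x(s))\,ds\Big).
\end{equation}
Since $\dv B\ge0$, we have $D:=D_{T+1}\le D_t\le1$. For a function $Y\ge0$ of the initial data, write $\E\,Y=\int_{\BB_R}DY\,dz$.

\begin{lemma}\label{lem:flow}
For every radius $R$, every Borel function $\Psi\ge0$, and all $t\in I$ and $\lambda>0$,
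\begin{gather}
\E\,\Psi(Z_t)\le C\int_{\BB_{R'}}\Psi,\qquad \int_{\BB_R}(1-D)\,dz\le Ch,\label{occ}\\
|\{z\in\BB_R:Y>\lambda\}|\le Ch+\lambda^{-1}\E\,Y.\label{markov}
\end{gather}
In particular $\E\,\omega(x(t),r)\le Cr$ and $\E\int_s^t|\dot\xi|\le C(t-s)$.
\end{lemma}

\begin{proof}
The first bound, even with $D_t$ in place of $D$, is the change of variables \eqref{jac}. Apply it to $1-D=h\int_I bD_t\dv B(x(t))\,dt$ and use Lemma~\ref{lem:field} to get the second. Next, $\mathbf 1_{\{Y>\lambda\}}\le1-D+DY/\lambda$ gives \eqref{markov}. The last claims follow from Lemma~\ref{lem:field}, since $\dot\xi=\nabla B(x)\dot x$ for almost every $(t,z)$.
\end{proof}

\section{Error analysis of the discretization}\label{sec:error}

\subsection{The error recursion}

Write $w_k=x_k-x(t_k)$, $\xi_k=\xi(t_k)$, $b_k=b(t_k)$, $G_k=G_h(y_k)$ and $\mu_k=t_{k+1/2}^\alpha$. Put $V=\int_I|\dot\xi|$ and $V_k=\int_{t_k}^{t_{k+2}}|\dot\xi|$, so that $\sum_kV_k\le2V$. On $I_j=[t_{j-1/2},t_{j+1/2}]$ define the midpoint error
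\begin{equation}\label{q}
q_j=\frac1h\int_{I_j}(\xi(t)-\xi_j)\,dt=\int_{I_j}\psi(t)\dot\xi(t)\,dt,\qquad Q_k=\sum_{j=2}^kt_j^\alpha q_j .
\end{equation}
Note that $\int_{I_j}\psi=0$.

\begin{lemma}\label{lem:rec}
For $z\in\BB_R$ there are vectors $\pi_0,\dots,\pi_{N-1}$ such that
\begin{align}
\mu_k(w_{k+1}-w_k)&=h^2\pi_k+O\big(h^2(V_k+h)\big)&&(k\ge0),\label{R1}\\
\pi_k-\pi_{k-1}&=\mu_k(\xi_{k+1}-G_k)+t_{k+1}^\alpha q_{k+1}+r_k+O\big(h(V_k+h)\big)&&(k\ge1),\label{R2}
\end{align}
where $r_k=\mu_k(b_{k+1}-1)\xi_{k+1}-\mu_{k-1}(b_k-1)\xi_k+h\,t_{k+1}^\alpha c^*(t_{k+1})\xi_{k+1}$.
\end{lemma}

\begin{proof}
Set $p(t)=t^\alpha v(t)$ and $P_k=\mu_k(x_{k+1}-x_k)/h$. Define
\[
h\pi_k=P_k-p(t_{k+3/2})+h\mu_k(b_{k+1}-1)\xi_{k+1}.
\]
Since $\dot p=-t^\alpha(1+hc)\xi$, on $[t_k,t_{k+1}]$ we have
\begin{equation}\label{plocal}
p(t)=p(t_{k+3/2})+(t_{k+3/2}-t)\mu_k\xi_{k+1}+O\big(h(V_k+h)\big).
\end{equation}
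On this interval $\mu_kt^{-\alpha}$ is $1+O(h)$ and has mean $1+O(h^2)$. Averaging $\mu_k\dot x=\mu_kt^{-\alpha}p-h\mu_kb\xi$ gives
\[
\mu_k\frac{x(t_{k+1})-x(t_k)}h=p(t_{k+3/2})+h\mu_k(1-b_{k+1})\xi_{k+1}+O\big(h(V_k+h)\big).
\]
This is \eqref{R1}.

Both $-\log\alpha_k$ and $\log(\mu_k/\mu_{k-1})$ equal $\alpha h/t_k+O(h^3)$. So $P_k=(1+O(h^3))P_{k-1}-h\mu_kG_k$, and $P_k$ is bounded. On the other hand,
\begin{equation}\label{pstep}
p(t_{k+3/2})-p(t_{k+1/2})=-h\,t_{k+1}^\alpha\big[(1+hc(t_{k+1}))\xi_{k+1}+q_{k+1}\big]+O\big(h^2(V_k+h)\big).
\end{equation}
Finally, $t_{k+1}^\alpha(1+hc(t_{k+1}))=\mu_k+h\,t_{k+1}^\alpha c^*(t_{k+1})+O(h^2)$. Subtraction gives \eqref{R2}.
\end{proof}

\subsection{Stability uniformly in the smoothing parameter}

\begin{proposition}\label{prop:stab}
Assume \eqref{calib}, and let $\sigma_h=\max_{k\le N}\E|Q_k|$. For every integer $n\ge1$,
\[
\big|\{z\in\BB_R:\ e_h>(n2^n+C)(h\sigma_h+h^2)\}\big|\le C/n+Ch .
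\]
\end{proposition}

\begin{proof}
Let $\Delta=h^2\sum_k|Q_k|+hV_0+h^2(1+V)$. Lemma~\ref{lem:flow} gives $\E\Delta\le C(h\sigma_h+h^2)$. Since $w_0=w_1=0$, we have $\pi_0=O(V_0+h)$. By \eqref{calib} and telescoping, all partial sums of $r_k$ are $O(h)$. Summing \eqref{R2} and then \eqref{R1}, we get
\[
|w_{k+1}|\le C\Delta+Ch\sum_{i=1}^k(t_{k+1}-t_i)|G_i-\xi_{i+1}| .
\]
The term $i=k$ is $O(h^2)$. By Assumption~\ref{ass}(ii), $G_i=B(\hat y_i)+O(h^2)$ with $\hat y_i=x_{i+1}+O(h^2)$. Hence the numbers $\varrho_i=|\hat y_i-x(t_{i+1})|=|w_{i+1}|+O(h^2)$ satisfy
\begin{equation}\label{volterra}
\varrho_k\le C_1\Delta+C_1h\sum_{1\le i<k}(t_k-t_i)\,\omega(x(t_{i+1}),\varrho_i).
\end{equation}

Put $\varepsilon=n(h\sigma_h+h^2)$ and
\[
\theta_i=\sum_{l=0}^n\frac{\omega(x(t_{i+1}),2^l\varepsilon)}{2^l\varepsilon},\qquad \bar\theta=h\sum_i\theta_i .
\]
Then $\omega(x(t_{i+1}),s)\le2\theta_is$ for $\varepsilon\le s\le2^n\varepsilon$, and $\E\bar\theta\le Cn$. By \eqref{markov}, outside a set of measure $C/n+Ch$ we have $C_1\Delta\le\varepsilon$ and $\bar\theta\le n^2/(32C_1T)$. Fix such an initial condition.

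Define $Y_k=\varepsilon+2C_1h\sum_{1\le i<k}(t_k-t_i)\theta_iY_i$ for $k\ge1$. Put $Y_k'=(Y_{k+1}-Y_k)/h$ and $Y'_0=0$. Then $Y'_k=Y'_{k-1}+2C_1h\theta_kY_k$. For any $\lambda>0$ it follows that
\[
Y_{k+1}+Y_k'/\lambda\le(1+h\lambda)(1+2C_1h\theta_k/\lambda)(Y_k+Y'_{k-1}/\lambda).
\]
With $\lambda=n/(4T)$ we obtain $\varepsilon\le Y_k\le\varepsilon\exp(\lambda T+2C_1\bar\theta/\lambda)\le2^n\varepsilon$. Induction in \eqref{volterra} now gives $\varrho_k\le Y_k\le2^n\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (iii)]
We have $\sigma_h\le C\,\E V\le C$, which gives (i).

For (iii), the entries of $\nabla A_\gamma(x)$, set to zero where undefined, are semialgebraic in $(x,\gamma)$. By the uniform monotonicity theorem \cite{vdD}, they are piecewise monotone on each coordinate line, with a number of pieces bounded independently of the line and of $\gamma$. They are also bounded by $1/\gamma$. So $\nabla B$ has total variation at most $C/\gamma$ on $U_{R'+1}$. Apply the chain rule and \eqref{occ} to mollifications of $\nabla B$, and pass to the limit using \eqref{occ}. This gives
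\[
\E|\nabla B(x(t))-\nabla B(x(t'))|\le C|t-t'|/\gamma .
\]
On $I_j$ we have $\dot x=v(t_j)+O(h)$, and $\psi$ has mean zero. Therefore $\E|q_j|\le Ch^2/\gamma$ and $\sigma_h\le Ch/\gamma$.
\end{proof}

\section{Cancellation of the quadrature errors}\label{sec:avg}

For a general convex function we only know that $\E\sum_j|q_j|$ is bounded. To show that $\sigma_h\to0$ we prove that the $q_j$ are almost orthogonal. The idea is to dilate the velocity at an earlier time $s$. This keeps the position at time $s$ fixed. At a later time it acts almost like a time shift, which moves the trajectory relative to the grid.

\subsection{An averaging lemma}

On $\R^{2d}$ we use the distance $\mathrm d_h((x,v),(x',v'))=|x-x'|/h+|v-v'|$.

\begin{lemma}\label{lem:avg}
Let $\tau:\R^d\to(0,\infty)$ and $\Gamma:\R^{2d}\to\R^d$ depend on $h$. Put $F(x,v)=\tau(x)\Gamma(x,v)$ and $\bar F=\tau\mathbf 1_{\{\Gamma\ne0\}}$. Assume the following, with $C$ and $R_0$ independent of $h$.
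\begin{enumerate}[label=(\roman*)]
\item $\log\tau$ and $\Gamma$ are $C$-Lipschitz for $\mathrm d_h$, $|\Gamma|\le C$, and $\Gamma=0$ outside $\BB_{R_0}$.
\item $\int_I\bar F(Z_t(z))\,dt\le C$ for every $z$.
\item $h\int_{\R^{2d}}\bar F^2\to0$.
\end{enumerate}
Then $\hat q_j=\int_{I_j}\psi(t)F(Z_t)\,dt$ satisfies
\[
\sup_{\theta\in[-1,1]^N}\int_{\R^{2d}}\Big|\sum_{j=1}^N\theta_j\hat q_j\Big|^2dz\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Set
\[
m_j=\int_{I_j}\bar F(Z_t)\,dt,\qquad \Theta=\frac1h\int_I\omega(x(t),4R_0h)\,dt .
\]
Then $|\hat q_j|\le Cm_j$ and $\sum_jm_j\le C$. By \eqref{confine}, all $m_j$ vanish outside a fixed ball. On that ball, Lemma~\ref{lem:flow} gives $\int D\Theta\le C$ and $\int(1-D)\le Ch$.

\medskip\noindent\textbf{Step 1: A dilation of the velocity imitates a time shift.}
Let $k\ge j+2$, $s\in I_j$ and $t,t'\in I_k$. Put $\ell=t-s\ge h$ and $\lambda=(t'-s)/\ell\in[\frac12,2]$. For a state $\zeta$, let $\zeta^\lambda$ be the same state with its velocity multiplied by $\lambda$. Assume that $\zeta$ or $\zeta^\lambda$ lies in $\BB_{R_0}$. Let $(x,v)$ and $(\tilde x,\tilde v)$ be the trajectories through $\zeta$ and $\zeta^\lambda$ at time $s$. Let $\Theta_*$ be the smaller of their two values of $\Theta$. We claim that
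\begin{equation}\label{shift}
\min\Big\{1,\ \mathrm d_h(\zeta^\lambda,\zeta)+\mathrm d_h(\Phi_{t,s}\zeta^\lambda,\Phi_{t',s}\zeta)\Big\}\le C\Big(\frac h\ell+\min\{1,\ell(1+\Theta_*)\}\Big).
\end{equation}

The initial velocity gap is $u=(t'-t)v(s)/\ell$, and $|u|\le2R_0h/\ell$. Put $\Lambda(r)=\int_s^r|B(\tilde x)-B(x)|$. For $r\in[s,t]$, system \eqref{sys} gives $|\tilde v(r)-v(r)-(s/r)^\alpha u|\le C\Lambda(r)$. Integrating once more,
\[
|\tilde x(r)-x(r)|\le2R_0h+C_2\ell\Lambda(r),\qquad |\tilde x(t)-x(t)-\ell u|\le C\ell(h+\Lambda(t)).
\]
If $C_2\ell\Theta_*\ge2R_0$, then \eqref{shift} is trivial. Otherwise, note that $\Lambda\le h\Theta_*$ as long as $|\tilde x-x|\le4R_0h$. By continuity, both bounds hold on all of $[s,t]$. Also $x(t')=x(t)+\ell u+O(h\ell)$, because $\dot x=v(s)+O(\ell)$ on $I_k$. Therefore
\[
|\tilde x(t)-x(t')|\le Ch\ell(1+\Theta_*),\qquad |\tilde v(t)-v(t')|\le C\big(h/\ell+h(1+\Theta_*)\big).
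\]
This proves \eqref{shift}.

\medskip\noindent\textbf{Step 2: Pair correlations.}
For a pair of states $\mathbf z=(z_1,z_2)$, let $\mathcal F(\mathbf z)=\langle F(z_1),F(z_2)\rangle$ and $\bar{\mathcal F}(\mathbf z)=\bar F(z_1)\bar F(z_2)$. Then
\begin{equation}\label{lip}
|\mathcal F(\mathbf z)-\mathcal F(\mathbf z')|\le C\min\{1,\mathrm d_h(z_1,z_1')+\mathrm d_h(z_2,z_2')\}\,\big(\bar{\mathcal F}(\mathbf z)+\bar{\mathcal F}(\mathbf z')\big).
\end{equation}
This is clear if the minimum is $1$, or if both values of $\bar{\mathcal F}$ vanish. In the remaining case it follows from the Lipschitz bounds in (i).

By \eqref{jac},
\[
\mathcal C(s,t):=\int D_s\,\mathcal F(Z_s,Z_t)\,dz=(s/t_0)^{\alpha d}\int\mathcal F(\zeta,\Phi_{t,s}\zeta)\,d\zeta .
\]
In the last integral substitute $\zeta^\lambda$ for $\zeta$. The Jacobian is $\lambda^d=1+O(h/\ell)$. Compare the result with $\mathcal C(s,t')$ by \eqref{lip} and \eqref{shift}. There are two terms, one for each trajectory. In each, bound $\Theta_*$ by the value of $\Theta$ on that trajectory, and change variables back to $z$. We obtain
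\[
|\mathcal C(s,t)-\mathcal C(s,t')|\le C\int\Big(\frac h\ell+\min\{1,\ell(1+\Theta)\}\Big)\bar F(Z_s)\big(\bar F(Z_t)+\bar F(Z_{t'})\big)\,dz .
\]
Since $\psi$ has mean zero,
\[
\int_{I_k}\psi(t)\mathcal C(s,t)\,dt=\frac1h\int_{I_k}\int_{I_k}\psi(t)\big(\mathcal C(s,t)-\mathcal C(s,t')\big)\,dt\,dt' .
\]
Multiply by $\psi(s)$ and integrate over $I_j$. Removing the weight $D_s$ costs at most $C\int(1-D)m_jm_k$. Moreover, $\ell$ is comparable to $t_k-t_j$, and $\min\{1,y\}\le1-D+Dy$ for $y\ge0$. Hence
\begin{equation}\label{pair}
\Big|\int\langle\hat q_j,\hat q_k\rangle\,dz\Big|\le C\int m_jm_k\Big[\frac1{1+|j-k|}+(1-D)+|t_j-t_k|(1+D\Theta)\Big]dz .
\end{equation}
This bound is trivial for $|j-k|\le1$, so it holds for all $j,k$.

\medskip\noindent\textbf{Step 3: Averaging over time scales.}
Split $I$ into $2^i$ equal intervals $J$. The Cauchy--Schwarz inequality gives
\[
\Big|\sum_j\theta_j\hat q_j\Big|^2\le2^i\sum_J\Big|\sum_{t_j\in J}\theta_j\hat q_j\Big|^2 .
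\]
Average this over $i=1,\dots,n$. The right side becomes $\sum_{j,k}\varpi_{jk}\theta_j\theta_k\langle\hat q_j,\hat q_k\rangle$. Here $n\varpi_{jk}$ is the sum of $2^i$ over the levels at which $t_j$ and $t_k$ share an interval. Thus $0\le\varpi_{jk}\le2^{n+1}$ and $\varpi_{jk}|t_j-t_k|\le2|I|/n$. For any integer $l\ge1$,
\[
\sum_{j,k}\frac{m_jm_k}{1+|j-k|}\le\frac Cl+(2l+1)\sum_jm_j^2 .
\]
Also, $\sum_jm_j^2\le\min\{C,\,h\int_I\bar F(Z_t)^2dt\}$. By \eqref{occ} and (iii), $\int\sum_jm_j^2\,dz\le Ch+Ch\int\bar F^2\to0$. Inserting these facts into \eqref{pair} gives
\[
\limsup_{h\to0}\ \sup_\theta\int\Big|\sum_j\theta_j\hat q_j\Big|^2dz\le\frac Cn+\frac{C2^n}l .
\]
Let $l\to\infty$ and then $n\to\infty$.
\end{proof}

\subsection{Sufficiency in Theorem~\ref{thm:main}(ii)}

By Proposition~\ref{prop:stab} it is enough to show that $\sigma_h\to0$. Passing to subsequences, we may assume that either $\gamma/h\to\infty$, or $\gamma\to0$ and $A$ has no crease. Fix $\rho\in(0,1)$. In Steps 1 and 2 the constants do not depend on $\rho$.

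\medskip\noindent\textbf{Step 1: Mollification below the grid scale.}
Let $\mathsf k$ be the probability density proportional to $e^{-|x|/(\rho h)}$, and put $B^\rho=B*\mathsf k$. Lemma~\ref{lem:field} gives $\|B-B^\rho\|_{L^1(U_{R'})}\le C\rho h$. Define $q_j^\rho$ by \eqref{q}, with $B^\rho(x(t))$ in place of $\xi(t)$. The first expression in \eqref{q} and \eqref{occ} give $\E\sum_j|q_j-q_j^\rho|\le C\rho$. Set
\[
S=\sym\nabla B^\rho,\qquad K=\skw\nabla B^\rho,\qquad \tau=\mathrm{tr}\,S,\qquad \kappa=|\skw\nabla B|*\mathsf k .
\]
By Lemma~\ref{lem:field} and Jensen's inequality, $\tau$ and $\kappa^2$ have bounded integrals on $U_{R'+1}$. We have $q_j^\rho=\int_{I_j}\psi\,(S+K)(x)\dot x\,dt$. Replacing $\dot x$ by $v$ changes these terms by a total of $O(h)$ in $\E$-mean.

\medskip\noindent\textbf{Step 2: Removal of grazing velocities.}
Let $\chi_0$ be a Lipschitz cutoff equal to $1$ on $\BB_{R'}$ and to $0$ outside $\BB_{R'+1}$. Let $\chi(s)=\min\{1,(s-1)_+\}$. Define
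\[
\Gamma_1=\chi_0\,\chi\Big(\frac{\langle Sv,v\rangle}{\rho^2\tau}\Big)\frac{Sv}\tau,\qquad \Gamma_2=\chi_0\,\frac{Kv}{1+\rho\kappa}.
\]
Either $\tau>0$ everywhere, or $S\equiv0$ and we omit $\Gamma_1$. The matrix $S/\tau\succeq0$ has an eigenvalue at least $1/d$. So the velocities with $\langle Sv,v\rangle\le2\rho^2\tau$ lie in a slab of width $C\rho$. Since $|K|\le\kappa$,
\[
\int_{\BB_{R'}}\big|(S+K)v-\tau\Gamma_1-\Gamma_2\big|\le C\rho\int_{U_{R'}}(\tau+\kappa^2)\le C\rho .
\]
Suppose that Lemma~\ref{lem:avg} applies to the pairs $(\tau,\Gamma_1)$ and $(1,\Gamma_2)$. Then \eqref{occ} gives $\limsup\sigma_h\le C\rho$, and letting $\rho\to0$ ends the proof.

\medskip\noindent\textbf{Step 3: The hypotheses of the lemma.}
Constants may now depend on $\rho$. Since $|\nabla\mathsf k|\le\mathsf k/(\rho h)$ and $\sym\nabla B\succeq0$, we have
\[
|\nabla S|+|\nabla\tau|\le C\tau/h,\qquad |\nabla K|+|\nabla\kappa|\le C\kappa/h,\qquad |\nabla B^\rho|\le C/h .
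\]
This gives (i) for both pairs. For the second pair, (ii) and (iii) are obvious.

For the first pair, $\bar F\le\rho^{-2}\langle Sv,v\rangle$. Along a trajectory that meets $\BB_{R'+1}$,
\[
\frac d{dt}\langle B^\rho(x),v\rangle=\langle Sv,v\rangle-hb\langle\nabla B^\rho\,\xi,v\rangle+\langle B^\rho,\dot v\rangle=\langle Sv,v\rangle+O(1).
\]
Integration gives (ii). If $\gamma/h\to\infty$, then $\tau\le d/\gamma$ yields $h\int\bar F^2\le Ch/\gamma\to0$, which is (iii).

It remains to prove (iii) when $\gamma\to0$ and $\mathcal H^{d-1}(\Sigma)=0$. Fix $v\neq0$ with $|v|\le R'+1$. For almost every $y\perp v$, the line $y+\R v$ misses $\Sigma$. On such a line consider the nondecreasing functions $\phi_h(s)=\langle B^\rho(y+sv),v\rangle$. The operator $A$ is upper semicontinuous, and $A_\gamma(x)\in A(x-\gamma A_\gamma(x))$. So, where $|y+sv|\le R'+2$, $\phi_h$ converges pointwise to the continuous function $\langle A(y+sv),v\rangle$. By monotonicity the convergence is uniform there.

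The form of $\mathsf k$ gives $S(x')\preceq e^{|x-x'|/(\rho h)}S(x)$. Since $\phi_h'=\langle Sv,v\rangle$, it follows that
\[
h\phi_h'(s)\le C\big(\phi_h(s+h)-\phi_h(s)\big).
\]
The right side is bounded, and it tends to $0$ uniformly on the segment $|y+sv|\le R'+1$. Also $\int\phi_h'\le2L|v|$. Hence the integral of $h(\phi_h')^2$ over this segment is bounded and tends to $0$. Dominated convergence in $y$ and $v$ gives (iii). \qed

\section{Sharpness of the threshold}\label{sec:sharp}

The next proposition completes the proof of Theorem~\ref{thm:main}. It does not assume calibration.

\begin{proposition}
Suppose that $A$ has a crease and that $\gamma\le\bar ch$ along a sequence $h\to0$. Then there are $R,\rho,m>0$ such that $|\{z\in\BB_R:e_h>\rho h\}|\ge m$ for all small $h$ in the sequence.
\end{proposition}

\begin{proof}
We select trajectories that cross the crease at an unfavorable phase. Monotonicity then prevents the nearby part of the trajectory from cancelling the error.

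\medskip\noindent\textbf{Step 1: A piece of the crease.}
Let $\bar b=\frac12+\sup_{h,t}|b(t)-1|$. Fix $\varepsilon>0$ with $\frac18(1-2\varepsilon)-4\varepsilon\bar b\ge\frac1{16}$.

The set $\Sigma$ is covered by countably many Lipschitz hypersurfaces \cite{Zaj}. One of them meets $\Sigma$ in a set $\Sigma'$ of positive measure. It is a Lipschitz graph over $u^\perp$ for an open set of unit vectors $u$. For each $a\in\Sigma$, the width
\[
W(a)=\max_{\zeta,\zeta'\in A(a)}\langle\zeta-\zeta',u\rangle
\]
is positive for almost every $u$. By Fubini's theorem we can fix a graph direction $u$ such that $W>0$ almost everywhere on $\Sigma'$. By Lusin's theorem, $W$ is continuous and positive on a compact set $\Sigma_0\subset\Sigma'$ of positive measure. Take $\bar a$ in the support of $\mathcal H^{d-1}|_{\Sigma_0}$, and put $W_0=W(\bar a)$.

Choose $r\le1$ so small that $W\ge(1-\varepsilon)W_0$ on $\Sigma_1=\Sigma_0\cap U(\bar a,r)$. By upper semicontinuity of $A$, we may also require that the numbers $\langle\zeta,u\rangle$, for $\zeta\in A(U(\bar a,3r))$, lie in an interval of length $(1+\varepsilon)W_0$. Let $L_0$ bound $A$ on $U(\bar a,3r)$. Fix a speed $M$ with
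\[
\varepsilon MW_0\ge64L_0(2+\bar cL_0)+2L_0+1 .
\]
Define
\[
\mathcal V=\{(a+su,v):\ a\in\Sigma_1,\ 0\le s\le h,\ |v-Mu|\le1\}.
\]
Then $|\mathcal V|\ge c_1h$ for some $c_1>0$, and $\mathcal V$ lies in a fixed ball $\BB_{R_0}$. Take $R=R_0'$ from \eqref{confine}, and make the truncation for this $R$.

\medskip\noindent\textbf{Step 2: One crossing.}
Let $t_n$ lie in the middle third of $[t_0,T]$. On $[t_n,t_{n+1/2}]$ the function $\psi+b_n-1$ is affine with slope $-1/h$. So it has constant sign and modulus at least $1/8$ on one of the intervals $[t_n,t_n+\frac h8]$ and $[t_n+\frac{3h}8,t_n+\frac h2]$. Call this interval $J_n$ and its midpoint $s_n$. We say that $z$ \emph{crosses at step $n$} if $Z_{s_n}(z)\in\mathcal V$. Such a $z$ lies in $\BB_R$.

The measure $d\nu=\langle\dot\xi,\dot x\rangle\,dt$ is nonnegative, because $B$ is monotone. Substituting $\dot x=v-hb\xi$ and integrating by parts gives
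\begin{equation}\label{nu}
\nu([s,t])=\langle\xi(t)-\xi(s),v(s_*)\rangle+O(t-s+h)\qquad\text{for any }s_*\in[s,t].
\end{equation}

Suppose that $z$ crosses at step $n$, with base point $a\in\Sigma_1$. At the endpoints of $J_n$ the position is within $2h$ of $a\pm\frac{Mh}{16}u$. Let $\xi^\pm$ be the values of $\xi$ there. Choose $\zeta^\pm\in A(a)$ with $\langle\zeta^+-\zeta^-,u\rangle=W(a)$. Since $A_\gamma(a+\gamma\zeta^\pm)=\zeta^\pm$, monotonicity gives
\[
\pm\frac{Mh}{16}\langle\xi^\pm-\zeta^\pm,u\rangle\ge-2L_0(2+\bar cL_0)h .
\]
By \eqref{nu} and the choice of $M$,
\begin{equation}\label{inner}
\nu(J_n)\ge(1-2\varepsilon)MW_0 .
\end{equation}
Now let $J=[s_n-2\ell,s_n+2\ell]$, where $\ell$ is small and independent of $h$. On $J$ the trajectory stays in $U(\bar a,2r)$, so $\xi(t)\in A(U(\bar a,3r))$. Hence \eqref{nu} gives $\nu(J)\le(1+2\varepsilon)MW_0$, and
\begin{equation}\label{outer}
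\nu(J\setminus J_n)\le4\varepsilon MW_0 .
\end{equation}

\medskip\noindent\textbf{Step 3: Many trajectories cross.}
The flow does not increase volume. So for each $n$, the initial data that cross at step $n$ have measure at least $c_1h$. The number of available $n$ has order $1/h$. Each trajectory crosses a bounded number of times, by \eqref{inner} and the bound $\nu(I)\le C$ from \eqref{nu}. Therefore the set of $z$ that cross at least once has measure at least $3m$, for some $m>0$ independent of $h$.

Let $\Omega=\sum_k\omega(x(t_k),2\rho h)$, so that $\E\,\Omega\le C\rho$. By \eqref{markov}, we can fix $\bar V$ such that $V>\bar V$ on a set of measure at most $m$. For small $\rho$, also $\Omega>\sqrt\rho$ on a set of measure at most $m$. So a set of measure at least $m$ consists of initial data that cross at some step $n$ and satisfy $V\le\bar V$ and $\Omega\le\sqrt\rho$. We show that $e_h>\rho h$ on this set.

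\medskip\noindent\textbf{Step 4: The crossing is visible in the positions.}
Suppose instead that $e_h\le\rho h$. Then $\sum_k|G_k-\xi_{k+1}|\le\sqrt\rho+Ch$. Let $n_0=\lfloor\ell/h\rfloor$, and take indices
\[
n\le k<n+n_0,\qquad n-2-n_0<k'\le n-2 .
\]
Sum \eqref{R2} from $k'+1$ to $k$, using $r_i=t_{i+1}^\alpha(b_{i+1}-1)(\xi_{i+1}-\xi_i)+O(h)$. Take the inner product with $v(s_n)$. On $J$, the quantities $t^\alpha-t_n^\alpha$, $b-b_n$ and $\dot x-v(s_n)$ are $O(\ell)$. Hence
\[
\langle\pi_k-\pi_{k'},v(s_n)\rangle=t_n^\alpha\Big[\int_{t_{k'+3/2}}^{t_{k+3/2}}\psi\,d\nu+(b_n-1)\,\nu([t_{k'+1},t_{k+1}])\Big]+O\big(\ell(1+\bar V)+\sqrt\rho\big).
\]
Both time intervals contain $J_n$ and lie in $J$. By \eqref{inner}, \eqref{outer} and the choice of $\varepsilon$, the bracket has modulus at least $MW_0/16$. Its sign does not depend on $k$ or $k'$.

On the other hand, \eqref{R1} and summation by parts show that the mean of $n_0$ consecutive vectors $\pi_k$ is $O((e_h/h+h(1+\bar V))/\ell)$. Averaging over $k$ and $k'$, we conclude that
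\[
\frac{t_0^\alpha MW_0}{16}\le C\Big(\ell(1+\bar V)+\sqrt\rho+\frac{\rho+h(1+\bar V)}\ell\Big),
\]
with $C$ independent of $\ell$, $\rho$ and $h$. This is false if we choose $\ell$ small, then $\rho$ small, and then $h$ small.
\end{proof}

\section{The dynamic with sawtooth damping}\label{sec:saw}

By \eqref{q}, the consistency error is the integral of $\psi\dot\xi$. Equation \eqref{saw} includes this term in the model. For smooth fields, the representation of a discretization by a rapidly forced ODE goes back at least to \cite{FS}. Here the forcing is explicit, and the estimate is uniform in $\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:saw}]
On $(t_k,t_{k+1})$ the coefficient $h(1-\psi)$ has derivative $1$. With $\tilde v=\dot x+h(1-\psi)\xi$, equation \eqref{saw} becomes the Lipschitz system
\[
\dot x=\tilde v-h(1-\psi)\xi,\qquad \dot{\tilde v}=-\frac\alpha t\big(\tilde v-h(1-\psi)\xi\big)-\frac{\alpha h}{2t}\xi .
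\]
Solving it on successive intervals, with $x$ and $\dot x$ continuous, gives existence and uniqueness.

Since $\langle\dot\xi,\dot x\rangle\ge0$, we have $\frac{d}{dt}\frac12|\dot x|^2\le-(1+\frac{\alpha h}{2t})\langle\xi,\dot x\rangle$. This yields \eqref{confine} forward in time: use Gronwall's lemma in case (b), and the energy $\frac12|\dot x|^2+g(x)-\inf f$ in case (a). So the same truncation applies.

The variables $(x,\tilde v)$ and $(x,v)$ differ by a volume-preserving shear. Hence \eqref{jac} holds with $1-\psi\in[\frac12,\frac32]$ in place of $b$, and Lemma~\ref{lem:flow} follows as before.

The pair $(x,v)$ solves \eqref{sys} with $b=1$ and $c=-\alpha/(2t)$, except for an added term $h\psi\dot\xi$ in $\dot v$. This term contributes $O(hV_k)$ to \eqref{plocal}, so \eqref{R1} is unchanged. By \eqref{q}, it adds $h\,t_{k+1}^\alpha q_{k+1}+O(h^2V_k)$ to \eqref{pstep}. Thus \eqref{R2} holds without the term $q_{k+1}$. The proof of Proposition~\ref{prop:stab} now applies with $Q_k=0$, and gives $e_h=O_m(h^2)$.
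\end{proof}

\section{Discussion of examples and scope}\label{sec:disc}

By Remark~\ref{rem:schemes}, FISTA corresponds to $\gamma=h^2$. So the calibrated model \eqref{nshr} resolves FISTA exactly when the objective has no crease. Table~\ref{tab} applies this criterion to common regularizers. In every row, \eqref{saw} has error $O_m(h^2)$.

\begin{table}[ht]
\centering
\caption{Accuracy of \eqref{nshr} as a model of FISTA.}\label{tab}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lcc}
\hline
\textbf{Regularizer} & \textbf{Codimension of $\Sigma$} & \textbf{Error $o_m(h)$}\\
\hline
Any $C^1$ convex function & $\Sigma=\emptyset$ & yes\\
Group Lasso, all groups of size at least $2$ & $\ge2$ & yes\\
Nuclear norm on $\R^{m\times n}$, $m\ne n$ & $|m-n|+1$ & yes\\
Nuclear norm on $\R^{n\times n}$ & $1$ & no\\
$\ell_1$ norm, hinge loss & $1$ & no\\
\hline
\end{tabular}
\end{table}

The theorems hold in measure over positions and velocities at a time $t_0>0$. They make no claim about a prescribed start, such as the start from rest. The constants depend on the dimension and on the time interval. We have not treated hard constraints, or the growing schedules $\gamma(t)$ and $\delta(t)$ used in the asymptotic analysis of \cite{LS}.

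\section{Conclusion}

The Moreau-envelope dynamic of Le and Simonetto, once calibrated, is a high-resolution model of Nesterov's method in exactly two situations: the smoothing parameter is large compared with the square root of the step size, or the objective has no crease. In the remaining cases the error depends on where a crease is crossed within a step. A sawtooth Hessian-damping coefficient records this information and restores second-order accuracy. The case of extended-valued objectives, where trajectories undergo impacts, remains open.

\end{document}
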